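# Tempo: Asynchronous Parallel Minimization of Finite Sums with Unequal Gradient Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast $p$ cores can minimize a strongly convex sum of $n$ smooth convex terms whose gradients take different, known times to evaluate. Our model charges only for gradient evaluations and places no bound on the dimension. We give an accelerated variance-reduced method without barriers, Tempo. For $\ell_2$-regularized sums, we prove that no randomized algorithm improves on its worst-case time by more than a universal constant factor, whatever the costs, smoothness constants, block sparsity pattern and number of cores. In the ill-conditioned regime, the largest attainable speedup is the ratio of an $\ell_1$ norm to an $\ell_2$ norm of the weighted costs. For regularized quadratics and sufficiently many cores, we find the optimal linear rate exactly. Finally, we give cost and smoothness profiles on which asynchrony yields a speedup of order $\sqrt n$, while every algorithm that uses gradients only after a barrier has bounded speedup.

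## 1 Introduction

Our subject is the parallel solution of
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x)+\frac\lambda2\|x\|^2. \tag{1}$$
Each factor $f_i$ is convex and $L_i$-smooth, $f$ is $\mu$-strongly convex, and $0\le\lambda\le\mu$. When all $L_i$ equal $L$, we write $\kappa:=L/\mu$. On one core, Saga (Defazio et al., 2014) needs $O((n+\kappa)\log(1/\epsilon))$ gradients. Accelerated methods need $O((n+\sqrt{n\kappa})\log(1/\epsilon))$, which is optimal for $\kappa\ge n$ (Woodworth and Srebro, 2016; Allen-Zhu, 2017; Lan and Zhou, 2018).

Leblond et al. (2017) brought Saga to multi-core machines with Asaga. They stressed that factors are heterogeneous: a cheap gradient overtakes an expensive one, so the order in which updates arrive is biased. Their guarantee absorbs this heterogeneity into a worst-case overlap $\tau$, which they measured to be far larger than the number of cores. They bound $\tau$ through the ratio of the longest to the shortest iteration time, and conjecture that the ratio of the longest to the average is more informative.

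Behind this lies a question that does not refer to any particular algorithm. *Given the time that each factor takes, how much speedup is possible, and is asynchrony needed to obtain it?*

**Contributions.** Section 2 sets up a model in which factor $i$ has a known cost $c_i$, all other operations are free, and coordinates come in blocks of arbitrary dimension. It introduces a *work* $W$ and a *span* $1/\theta$. The number $\theta$ solves
$$\max_{\text{blocks }v}\ \sum_{i\text{ using }v}\frac{L_i}{n\mu}\,\sinh^2\frac{\theta c_i}{2}=1 .$$
In Section 3 we present Tempo, which solves (1) in the time of one parallel pass over the data plus $O((W/p+1/\theta)\log(1/\epsilon))$. For $\lambda=\mu$, and for any $\lambda$ under a mild condition, we prove a matching lower bound for all randomized algorithms. No logarithmic factor is lost. In Section 4, again for $\lambda=\mu$, we show that $\theta$ is the exact optimal rate for quadratics when there are enough cores. We also show that barriers can cost a factor of order $\sqrt n$.

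**Related Work.** Lock-free variance reduction is analyzed in terms of a maximal overlap by Mania et al. (2017) and Leblond et al. (2017, 2018), and with acceleration by Zhou et al. (2021). Timing that depends on the sample is treated for coordinate descent by Cheung et al. (2018), and for stochastic gradient descent by Dahan et al. (2026). Glasgow and Wootters (2020) study distributed Saga with random delays.

Woodworth et al. (2018) give lower bounds for a fixed graph of oracle calls, and Arjevani et al. (2020) for a single fixed delay. Optimal wall-clock times are known when the heterogeneity belongs to the *workers*. See Tyurin and Richtárik (2023) for stochastic problems, and Tyurin et al. (2024) for large nonconvex finite sums. When all workers sample the same distribution, slow ones can be ignored, and a synchronous method is within a logarithm of optimal (Begunov and Tyurin, 2026). A slow factor cannot be ignored. In the serial setting, gradient sliding (Lan and Ouyang, 2022) and square-root sampling (Allen-Zhu et al., 2016) evaluate different terms at different frequencies.

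We borrow several tools. Tempo uses the Svrg estimator (Johnson and Zhang, 2013), the pull towards an anchor from Katyusha (Allen-Zhu, 2017), and a separate query point for each factor (Lan and Zhou, 2018). It predicts the iterate to offset a delay, as Fang et al. (2018) do. Our lower bounds build on the chain of Nesterov (2004), the direct sum of Lan and Zhou (2018), and zero-respecting executions (Carmon et al., 2020). The passage to arbitrary algorithms follows the idea of the block Krylov reduction of Chewi et al. (2023). The method for quadratics was suggested by the treatment of delays as passive transmission lines in control (Anderson and Spong, 1989).

**Notation.** The coordinates are partitioned into blocks. Factor $i$ depends only on a nonempty set $S_i$ of blocks, and $i\sim v$ means $v\in S_i$. The projection on these blocks is $P_i$, and $\|x\|_i:=\|P_ix\|$. The sparsity constant of Leblond et al. (2017) is $\Delta:=\max_v|\{i:i\sim v\}|/n$. We write $c_{\rm sum}$, $c_{\max}$, $\bar c$ and $c_{\rm rms}$ for the sum, maximum, mean and root mean square of the costs. The symbol $\asymp$ denotes equality up to universal constant factors.

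## 2 Factors with Unequal Costs

**Hardware Model.** Time is discrete, and there are $p$ identical cores. Evaluating $f_i$ and $\nabla f_i$ at a point occupies one core for $c_i$ units, where $c_i$ is a positive integer. The answer is then *delivered* to all cores. An evaluation may be abandoned.

An algorithm starts from $x_0$ and knows $\lambda$, $\mu$ and all $(c_i,L_i,S_i)$. It chooses its evaluations and its output $\hat x$ as measurable functions of a random seed and of the answers delivered so far. Its *relative error* is
$$\frac{\mathbb E f(\hat x)-f(x^*)}{f(x_0)-f(x^*)} .$$
We let $T_p(\epsilon)$ be the smallest deadline by which some algorithm achieves relative error at most $\epsilon$ on every instance with these parameters. The dimensions of the blocks are arbitrary and do not affect the costs.

**Normalization.** Put
$$h_i:=\frac{f_i}{n\mu},\qquad \kappa_i:=\frac{L_i}{n\mu}>0,\qquad \kappa_0:=\frac\lambda\mu .$$
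Then $h_i$ is $\kappa_i$-smooth, and $h:=f/\mu=\sum_ih_i+\frac{\kappa_0}{2}\|\cdot\|^2$ is 1-strongly convex.

**Definition 1 (Work and span).** For $k>0$, let $\omega(k):=2\operatorname{arsinh}(k^{-1/2})$, so that $k\sinh^2(\omega(k)/2)=1$. The work $W$ and the span $1/\theta$, with $\theta>0$, are defined by
$$W:=\sum_{i=1}^n\frac{c_i}{\omega(\kappa_i)},\qquad\qquad \max_v\sum_{i\sim v}\kappa_i\sinh^2\frac{\theta c_i}{2}=1. \tag{2}$$

**The Ill-Conditioned Regime.** Suppose that every $\kappa_i\ge1$. For a common $L$, this means $\kappa\ge n$. Then all the numbers $\omega(\kappa_i)/2$ and $\theta c_i/2$ lie in $[0,\operatorname{arsinh}1]$, where $u\le\sinh u\le1.14u$. Hence
$$W\asymp\sum_i c_i\sqrt{\kappa_i},\qquad\qquad \frac1\theta\asymp\max_v\Big(\sum_{i\sim v}c_i^2\kappa_i\Big)^{1/2}. \tag{3}$$
The quantity $c_i\sqrt{\kappa_i}$ is the time scale of factor $i$ alone. These time scales add in $\ell_1$ for the work, and in $\ell_2$ for the span.

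## 3 The Asynchronous Parallel Algorithm

### 3.1 Labeling by Deadline

Leblond et al. (2017) compare three ways of numbering updates: after the write, before the read and after the read. In all three, the label is produced by the execution.

We assign the labels beforehand. Tempo is a recursion over virtual *ticks*, and an evaluation is labeled by the tick at which its answer is first used. The query point of factor $i$ at tick $t$ is computable from ticks up to $t-c_i$. The evaluation can therefore run in the background while cheaper factors move the iterate. Real durations affect when an iterate becomes available, but not its value.

### 3.2 Analysis setup

Let $\rho:=\theta/12$ and $w_t:=e^{\rho t}$. For an integer $m\ge1$, the *$m$-windows* are the sets $\{(k-1)m+1,\dots,km\}$ with $k\in\mathbb Z$. Given a sequence $u$, let $\operatorname{avg}^{m,j}_t(u)$ be its $w$-weighted average over the $m$-window that lies $j$ windows before the one containing $t$. The parameters are
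$$m_i:=\max\Big\{1,\Big\lfloor\frac1\rho\log\Big(1+\frac1{4\sqrt{\kappa_i}}\Big)\Big\rfloor\Big\},\qquad a_i:=\frac1{2(1-e^{-2\rho c_i})},\qquad b_i:=\frac1{2(1-e^{-\rho m_i})},$$
$$\beta_i:=\frac{\kappa_i}{a_i},\qquad \beta_0:=\frac1{4(e^\rho-1)},\qquad \Lambda:=\Big(\kappa_0+\frac{e^{-\rho}}2+\beta_0\Big)I+\sum_{i=1}^n\beta_iP_i .$$

> **Algorithm 1: Tempo**
>
> Set $x_t=z_t=y_{i,t}=q_{i,t}=x_0$ for $t\le0$. Draw independent coins $\xi_{i,t}\sim\mathrm{Bernoulli}(1/m_i)$ in advance. For $t=1,2,\dots$ and all $i$:
>
> 1. $\hat z_{i,t}=\operatorname{avg}^{c_i,2}_t(z),\qquad \hat y_{i,t}=\operatorname{avg}^{c_i,2}_t(y_i),\qquad \phi_{i,t}=\operatorname{avg}^{m_i,1}_t(q_i)$
> 2. $q_{i,t}=\big[(a_i-\tfrac12)\hat y_{i,t}+(b_i-\tfrac12)\phi_{i,t}+\hat z_{i,t}\big]/(a_i+b_i)$
> 3. $\alpha_{i,t}=\nabla h_i(\phi_{i,t})$, evaluated once per $m_i$-window
> 4. $G_t=\sum_i\big[\alpha_{i,t}+m_i\xi_{i,t}(\nabla h_i(q_{i,t})-\alpha_{i,t})\big]$, where $\nabla h_i(q_{i,t})$ is evaluated only if $\xi_{i,t}=1$
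> 5. $z_t=\Lambda^{-1}\big(\tfrac12e^{-\rho}x_{t-1}+\beta_0z_{t-1}+\sum_i\beta_iP_i\hat z_{i,t}-G_t\big)$
> 6. $x_t=e^{-\rho}x_{t-1}+(1-e^{-\rho})z_t,\qquad y_{i,t}=q_{i,t}+(z_t-\hat z_{i,t})/a_i$

The key step is line 5. Factor $i$ chose its query using the stale value $\hat z_{i,t}$ in place of $z_t$. In return it pulls $z_t$ towards that value, on its own support and with its own strength $\beta_i$. The method stores a constant number of vectors per factor, each of which can be restricted to $S_i$.

**Property 1 (early queries).** *The points $q_{i,t}$ and $\phi_{i,t}$ are functions of $(z_s)_{s\le t-c_i}$.*

This follows by induction on $t$, because the window used by $\operatorname{avg}^{c_i,2}_t$ ends before tick $t-c_i$.

We run Tempo greedily. An evaluation of factor $i$ with label $t$ is *released* once all evaluations with labels at most $t-c_i$ have finished. An idle core takes any released evaluation.

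**Property 2 (unbiasedness).** *Given the coins of ticks before $t$, the mean of $G_t$ is $\sum_i\nabla h_i(q_{i,t})$, whatever the real durations are.*

Indeed, lines 1 to 6 do not refer to real time, and the points at tick $t$ do not depend on the coins of that tick.

### 3.3 Convergence and speedup results

**Theorem 1 (Rate and running time of Tempo).** *For every instance of (1), including $\lambda=0$,*
$$\mathbb Ef(x_t)-f(x^*)\le\tfrac32\,e^{-\theta t/24}\,\big(f(x_0)-f(x^*)\big). \tag{4}$$
*Running Tempo greedily, after redrawing the coins until their total cost is at most twice its mean, gives for all $p\ge1$ and $0<\epsilon<1$*
$$T_p(\epsilon)\le\frac{6c_{\rm sum}}p+c_{\max}+\Big(\frac{256\,W}p+\frac{24}\theta\Big)\log\frac3\epsilon. \tag{5}$$

**Theorem 2 (Lower bound).** *Let $\lambda=\mu$. For every randomized algorithm on $p$ cores with deadline $t$, the supremum of the relative error over quadratic instances is at least*
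$$\frac12\max\Big\{e^{-2\theta(t+c_{\max})},\ \ e^{-2pt/W},\ \ 1-\frac{pt}{c_{\rm sum}},\ \ \mathbf 1[t<c_{\max}]\Big\}.$$

**Corollary 3 (Optimal time and speedup).** *Suppose that $\lambda=\mu$, or that $\sum_{i\sim v}\kappa_i\ge2$ for every block $v$. Then, for all $p\ge1$ and $0<\epsilon\le1/4$,*
$$T_p(\epsilon)\asymp\frac{c_{\rm sum}}p+c_{\max}+\Big(\frac Wp+\frac1\theta\Big)\log\frac1\epsilon .$$
*If in addition every $\kappa_i\ge1$, then*
$$\frac{T_1(\epsilon)}{T_p(\epsilon)}\asymp\min\{p,p^*\},\qquad p^*:=\frac{\sum_ic_i\sqrt{L_i}}{\max_v\big(\sum_{i\sim v}c_i^2L_i\big)^{1/2}} .$$

For a dense problem with a common $L$ and $\kappa\ge n$, this gives
$$p^*=\sqrt n\;\frac{\bar c}{c_{\rm rms}} .$$
Heterogeneity thus reduces the attainable speedup by the ratio of the root mean square cost to the mean cost. With sparsity, a block matters only through the costs of the factors that use it.

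The span also governs the master–worker setting, in which data cannot move.

**Corollary 4 (One machine per factor).** *Suppose that $f_i$ can be evaluated only by machine $i$, one point at a time. Under the first hypothesis of Corollary 3 and for $0<\epsilon\le1/4$, the optimal time is $\asymp c_{\max}+\theta^{-1}\log(1/\epsilon)$. A deterministic variant of Tempo attains it.*

**Comparison to related work.** We take a common $L$, and $\kappa\ge n$ unless stated otherwise.

- Asaga and the accelerated method of Zhou et al. (2021) guarantee a linear speedup for $\tau=O(\Delta^{-1/2})$. While one core evaluates the most expensive factor, the others complete roughly $(p-1)c_{\max}/\bar c$ iterations. The condition therefore allows roughly $1+\Delta^{-1/2}\bar c/c_{\max}$ cores. We always have $p^*\ge\sqrt{n/\Delta}\;\bar c/c_{\max}$. On the other hand, those methods are lock-free and use sparse arithmetic, and we claim neither property for Tempo.
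- The maximum can be very misleading. In a dense problem with unit costs, raising one cost to $\lceil\sqrt n\rceil$ multiplies $c_{\max}/\bar c$ by about $\sqrt n$. It changes the optimal time by only a constant factor.
- With equal costs and no sparsity, we recover the $\sqrt n$ speedup of mini-batch Katyusha. With equal costs, $p=1$ and $n\gg\kappa$, the work $W$ recovers the $\log(n/\kappa)$ gain of Hannah et al. (2018).
- In the dense master–worker setting, synchronous accelerated gradient descent takes time of order $c_{\max}\sqrt\kappa\log(1/\epsilon)$. Corollary 4 replaces $c_{\max}$ by $c_{\rm rms}$ and shows that this is optimal.

### 3.4 Proof outline

The upper bound is proved in Appendix A.

- Lemma 1 shows that a stale window average costs only a factor $e^{\rho\cdot\mathrm{lag}}$ in exponentially weighted sums.
- Lemma 2 bounds each $h_i$ at the *common* point $x_t$, although the factors are queried at different points. Staleness leaves an error $\frac{\beta_i}2\|z_t-\hat z_{i,t}\|_i^2$.
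- Lemma 3 shows that the pull in line 5 cancels this error. On block $v$, the pull consumes an amount $8\sum_{i\sim v}\kappa_i\sinh^2(\rho c_i)$ of strong convexity. This is where (2) enters.
- Lemma 4 cancels the sampling noise against the anchor term. This fixes the frequencies $1/m_i$, and hence the work.

For the lower bound on the span (Appendix B), we place the coordinates on a line and let factor $i$ couple those at distance $c_i$. Every factor then carries information at speed one, so no schedule can spread it faster. The stiffnesses of the factors nevertheless add up, and the minimizer decays as $e^{-\theta|k|}$.

## 4 Exact rates and the price of barriers

### 4.1 Quadratics

Let $T_p^{\rm quad}$ be the analogue of $T_p$ for quadratic factors.

**Theorem 5 (Exact optimal rate).** *Let $\lambda=\mu$ and $p\ge c_{\rm sum}$. Then*
$$\lim_{\epsilon\to0}\frac{T^{\rm quad}_p(\epsilon)}{\log(1/\epsilon)}=\frac1{2\theta}.$$

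In other words, the best asymptotic contraction of the distance to $x^*$ is exactly $e^{-\theta}$ per unit of time. For one factor of unit cost,
$$e^{-\theta}=\frac{\sqrt{1+\kappa_1}-1}{\sqrt{1+\kappa_1}+1},$$
which is the rate of Chebyshev iteration and of the heavy ball method (Polyak, 1964). Equation (2) extends this classical formula to arbitrary costs and supports. The Hessians of the factors need not commute.

### 4.2 Barriers

A *barrier algorithm* receives answers only at barriers. These are times of its own choosing at which no evaluation is in progress. Even the core that computed an answer cannot use it earlier. This class includes mini-batch methods with adaptive batches, batches grouped by cost, and abandoned stragglers.

**Theorem 6 (Lower bound with barriers).** *Let $\lambda=\mu$, and put*
$$K_s:=\max_v\sum_{i\sim v,\ c_i\ge s}\kappa_i,\qquad B:=\sum_{s=1}^{c_{\max}}\frac1{\omega(K_s)} .$$
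*On any number of cores, a barrier algorithm needs time at least $\frac B2\log\frac1{2\epsilon}$ to achieve relative error $\epsilon$ on all quadratic instances.*

Take one block, $c_i=2^i$ and $\kappa_i=4^{n-i}$, and let $\epsilon\le1/4$. For $2^{j-1}<s\le2^j$ we have $K_s\ge4^{n-j}$. Since $\omega(k)\le2/\sqrt k$, it follows that $B\ge n2^{n-2}$. By Corollary 3 and (3),
$$T_1(\epsilon)\asymp n\,2^n\log\frac1\epsilon,\qquad T_p(\epsilon)\asymp\sqrt n\,2^n\log\frac1\epsilon\quad\text{for }p\ge\sqrt n .$$
Every barrier algorithm therefore has bounded speedup over the best serial method, while Tempo has a speedup of order $\sqrt n$.

This example uses widely spread costs and smoothness constants. For a common $L$, take $4^{J-j}$ factors of cost $2^j$ for $j=1,\dots,J$, all with $\kappa_i=1$. For large $p$, the same computation gives a gap of order $\sqrt J\asymp\sqrt{\log n}$.

## 5 Conclusions and future work

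Under the hypothesis of Corollary 3, two numbers determine the parallel time of a finite sum beyond its first pass: the work $W$ and the span $1/\theta$. Tempo attains both up to universal constants. The span is exact for regularized quadratics with enough cores, and it cannot always be attained with barriers.

The results concern gradient time only, and we report no experiments. The model ignores vector arithmetic and memory contention, and the lower bounds use blocks of large dimension. Tempo needs upper bounds on the costs and waits when an evaluation overruns. It would be useful to obtain the same time with a lock-free method whose arithmetic is proportional to the supports it touches. The exact constant for non-quadratic factors also remains open.

---

**Appendix Outline:**

- Appendix A proves the upper bound (Theorem 1).
- Appendix B proves the lower bounds (Theorems 2 and 6).
- Appendix C derives Corollaries 3 and 4.
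- Appendix D proves the exact rate for quadratics (Theorem 5).

## A Proof of Theorem 1

Write $g_{i,s}:=\nabla h_i(q_{i,s})$ and $A_t:=\sum_{s\le t}w_s=w_t/(1-e^{-\rho})$. Line 6 of the algorithm gives
$$A_tx_t=A_0x_0+\sum_{s=1}^tw_sz_s,\qquad A_t=A_0+\sum_{s=1}^tw_s. \tag{6}$$
Lemmas 1 to 3 are deterministic. They hold for any vectors $G_s$ and any positive integers $m_i$, provided that $b_i$ is defined from $m_i$ as in Section 3.2.

### A.1 Stale averages

**Lemma 1.** *Let $\psi\ge0$ be convex, let $u_s=x_0$ for $s\le0$, and let $m,j\ge1$. Then*
$$\sum_{s=1}^tw_s\,\psi\big(\operatorname{avg}^{m,j}_s(u)\big)\le(e^{\rho jm}-1)A_0\psi(x_0)+e^{\rho jm}\sum_{s=1}^tw_s\psi(u_s).$$

*Proof.* For each $m$-window $I$, Jensen's inequality gives
$$\sum_{s\in I}w_s\psi\big(\operatorname{avg}^{m,j}_s(u)\big)\le e^{\rho jm}\sum_{s\in I-jm}w_s\psi(u_s).$$
Sum over the windows that meet $\{1,\dots,t\}$. The shifted windows are disjoint and lie in $\{1-jm,\dots,t\}$. Their terms with $s\le0$ contribute at most
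$$e^{\rho jm}(A_0-A_{-jm})\psi(x_0)=(e^{\rho jm}-1)A_0\psi(x_0).\qquad\square$$

### A.2 One factor

**Lemma 2.** *For every $i$ and $t$,*
$$A_th_i(x_t)\le A_0h_i(x_0)+\sum_{s=1}^tw_s\Big[h_i(x^*)+\langle g_{i,s},z_s-x^*\rangle+\frac{\beta_i}2\|z_s-\hat z_{i,s}\|_i^2-\frac{b_i-\frac12}{2\kappa_i}\|g_{i,s}-\alpha_{i,s}\|^2\Big].$$

*Proof.* We drop the index $i$ from the sequences and from $a_i,b_i$. Lines 2 and 6 give
$$ay_s+bq_s-(a-\tfrac12)\hat y_s-(b-\tfrac12)\phi_s=z_s, \tag{7}$$
and the coefficients on the left sum to one. For a function $\psi$, define the linear functionals
$$\Phi_s(\psi):=a\psi(y_s)+b\psi(q_s)-(a-\tfrac12)\psi(\hat y_s)-(b-\tfrac12)\psi(\phi_s),$$
$$\Phi(\psi):=A_0\psi(x_0)+\sum_{s=1}^tw_s\Phi_s(\psi).$$

*Step 1: $\Phi(h_i)\ge A_th_i(x_t)$.* If $\psi$ is affine, then $\Phi(\psi)=A_t\psi(x_t)$ by (6) and (7).

Now let $\psi$ be convex and nonnegative. We have $(a-\frac12)e^{2\rho c_i}=a$ and $(b-\frac12)e^{\rho m_i}=b$. Lemma 1 therefore gives
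$$(a-\tfrac12)\sum_{s=1}^tw_s\psi(\hat y_s)\le\tfrac12A_0\psi(x_0)+a\sum_{s=1}^tw_s\psi(y_s),$$
$$(b-\tfrac12)\sum_{s=1}^tw_s\psi(\phi_s)\le\tfrac12A_0\psi(x_0)+b\sum_{s=1}^tw_s\psi(q_s).$$
Hence $\Phi(\psi)\ge0$. The claim follows by writing $h_i$ as its tangent at $x_t$ plus a nonnegative convex function.

*Step 2: a bound on $\Phi_s(h_i)$.* Let $\ell_s$ be the tangent of $h_i$ at $q_s$. Then $h_i(q_s)=\ell_s(q_s)$ and $h_i(\hat y_s)\ge\ell_s(\hat y_s)$. Since $h_i$ is convex, $\kappa_i$-smooth and depends only on $S_i$,
$$h_i(y_s)\le\ell_s(y_s)+\frac{\kappa_i}2\|y_s-q_s\|_i^2,\qquad h_i(\phi_s)\ge\ell_s(\phi_s)+\frac1{2\kappa_i}\|g_s-\alpha_s\|^2 .$$
Using (7) and $y_s-q_s=(z_s-\hat z_s)/a$, we obtain
$$\Phi_s(h_i)\le\ell_s(z_s)+\frac{\beta_i}2\|z_s-\hat z_s\|_i^2-\frac{b-\frac12}{2\kappa_i}\|g_s-\alpha_s\|^2 .$$
Finally, $\ell_s(z_s)\le h_i(x^*)+\langle g_s,z_s-x^*\rangle$. $\square$

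### A.3 The shared iterate

**Lemma 3.** *For every $t$,*
$$\sum_{s=1}^tw_s\Big[\langle G_s+\kappa_0z_s,z_s-x^*\rangle+\sum_i\frac{\beta_i}2\|z_s-\hat z_{i,s}\|_i^2\Big]\le\frac{A_0}4\|x_0-x^*\|^2+\frac14\sum_{s=1}^tw_s\|x_s-x^*\|^2 .$$

*Proof.* Since $e^{-\rho}(x_{s-1}-z_s)=x_s-z_s$, line 5 can be written as
$$G_s+\kappa_0z_s=\tfrac12(x_s-z_s)+\beta_0(z_{s-1}-z_s)+\sum_i\beta_iP_i(\hat z_{i,s}-z_s).$$
Apply the identity $2\langle u-z,z-x^*\rangle=\|u-x^*\|^2-\|z-x^*\|^2-\|u-z\|^2$ to each term. The bracket in the lemma is then at most
$$\begin{aligned}&\tfrac14\big(\|x_s-x^*\|^2-\|z_s-x^*\|^2\big)\\&\quad+\frac{\beta_0}2\big(\|z_{s-1}-x^*\|^2-\|z_s-x^*\|^2\big)+\sum_i\frac{\beta_i}2\big(\|\hat z_{i,s}-x^*\|_i^2-\|z_s-x^*\|_i^2\big).\end{aligned} \tag{8}$$
Note that $z_{s-1}=\operatorname{avg}^{1,1}_s(z)$. By Lemma 1, the $w$-weighted sum of the second line of (8) is at most
$$\frac{A_0}2\|x_0-x^*\|_C^2+\frac12\sum_{s=1}^tw_s\|z_s-x^*\|_C^2,$$
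where $\|u\|_C^2:=\langle u,Cu\rangle$ and
$$C:=\beta_0(e^\rho-1)I+\sum_i\beta_i(e^{2\rho c_i}-1)P_i=\tfrac14I+8\sum_i\kappa_i\sinh^2(\rho c_i)P_i .$$
Convexity of $\sinh$ on $[0,\infty)$ gives $\sinh(\rho c_i)\le\frac16\sinh(\theta c_i/2)$. By (2), $C\preceq(\frac14+\frac8{36})I\preceq\frac12I$. The terms in $\|z_s-x^*\|^2$ are therefore absorbed by the first line of (8). $\square$

### A.4 The sampling noise

**Lemma 4.** *For every $s\ge1$,*
$$\mathbb E\Big\langle\sum_ig_{i,s}-G_s,\ z_s-x^*\Big\rangle\le\sum_i\frac{b_i-\frac12}{2\kappa_i}\,\mathbb E\|g_{i,s}-\alpha_{i,s}\|^2 .$$

*Proof.* Condition on the coins of ticks before $s$. The noise
$$\chi:=G_s-\sum_ig_{i,s}=\sum_i(m_i\xi_{i,s}-1)(g_{i,s}-\alpha_{i,s})$$
is a sum of independent centered vectors. Moreover, $z_s$ is a fixed vector minus $\Lambda^{-1}\chi$. As $\Lambda\succeq\beta_0I$, the conditional expectation of the inner product is
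$$\mathbb E\langle\chi,\Lambda^{-1}\chi\rangle\le4(e^\rho-1)\sum_i(m_i-1)\|g_{i,s}-\alpha_{i,s}\|^2 .$$
Terms with $m_i=1$ vanish. If $m_i\ge2$, then $e^{\rho m_i}-1\le1/(4\sqrt{\kappa_i})$, and so
$$4(e^\rho-1)m_i\le4(e^{\rho m_i}-1)\le\frac1{4\kappa_i(e^{\rho m_i}-1)}=\frac{b_i-\frac12}{2\kappa_i}.\qquad\square$$

### A.5 The rate

Let $r:=\frac{\kappa_0}2\|\cdot\|^2$. By (6) and convexity,
$$A_tr(x_t)\le A_0r(x_0)+\sum_{s=1}^tw_s\big[r(x^*)+\langle\kappa_0z_s,z_s-x^*\rangle\big].$$
Add Lemma 2 for all $i$, take expectations, and apply Lemma 4 and then Lemma 3. Put $\delta_t:=\mathbb Eh(x_t)-h(x^*)$, so that $\frac12\mathbb E\|x_t-x^*\|^2\le\delta_t$. We obtain
$$A_t\delta_t\le\tfrac32A_0\delta_0+\tfrac12\sum_{s=1}^tw_s\delta_s=:R_t .$$
It follows that $R_t-R_{t-1}=\frac12w_t\delta_t\le\frac12(1-e^{-\rho})R_t$, and so
$$R_t\le\frac2{1+e^{-\rho}}R_{t-1}\le e^{\rho/2}R_{t-1}.$$
Thus $\delta_t\le R_t/A_t\le\frac32e^{-\rho t/2}\delta_0$, which is (4).

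### A.6 The running time

Take $t:=\lceil\frac2\rho\log\frac3\epsilon\rceil$. By (4), the relative error of $x_t$ is at most $\epsilon/2$.

For $u>0$ we have $\operatorname{arsinh}u\le\log(1+2u)\le8\log(1+u/4)$. Together with $\max\{1,\lfloor y\rfloor\}\ge y/2$, this gives $\rho m_i\ge\omega(\kappa_i)/32$. The expected total cost of the evaluations is therefore
$$\sum_ic_i\Big(\Big\lceil\frac t{m_i}\Big\rceil+\frac t{m_i}\Big)\le3c_{\rm sum}+128\,W\log\frac3\epsilon .$$
The total cost depends only on the coins. It is at most twice its mean with probability at least $1/2$. Conditioning on this event at most doubles the expected error.

Along a chain of evaluations, each of which waits for the previous one, the label increases at each step by at least the cost of the later evaluation. Every chain thus has total cost at most
$$c_{\max}+t-1\le c_{\max}+\frac{24}\theta\log\frac3\epsilon .$$
We now use the list scheduling bound of Graham (1966). A schedule that never leaves a core idle while a released job waits finishes within the total cost divided by $p$, plus the cost of the longest chain. This gives (5). $\square$

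## B Proof of Theorems 2 and 6

Throughout this appendix, $\kappa_0=1$, $x_0=0$ and $h_i(x)=\frac12\langle x,H_ix\rangle-\langle l_i,x\rangle$, with $0\preceq H_i\preceq\kappa_iP_i$ and $l_i=P_il_i$.

### B.1 Reduction to zero-respecting executions

A coordinate is *touched* once it is nonzero in a delivered gradient. An execution is *zero-respecting* if each query point vanishes on the coordinates that are untouched when the query starts.

**Lemma 5.** *Fix a quadratic instance. Suppose that every zero-respecting execution on $p$ cores with deadline $t$ satisfies $\sum_{k\ \mathrm{untouched}}(x^*_k)^2\ge\eta$. Then, for every randomized algorithm with the same $p$ and $t$, the supremum of the relative error over quadratic instances with the same parameters is at least*
$$\frac{\eta}{2\,(h(0)-h(x^*))}.$$
*The same holds when both the executions and the algorithms are required to use barriers.*

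*Proof.* Let $d$ be the dimension of the instance. Count the output as a last query, so that there are at most $Q:=pt+1$ queries. Take $N>2dQ$ and a unit vector $u\in\mathbb R^N$. On matrices $X\in\mathbb R^{d\times N}$, define
$$\tilde h_i(X):=\tfrac12\operatorname{tr}(X^\top H_iX)-\langle l_i,Xu\rangle .$$
Block $v$ of $X$ consists of the rows in block $v$. This instance has the same parameters and the same initial gap as the original one. Its minimizer is $X^*=x^*u^\top$.

We give the algorithm the functions $\tilde h_i\circ U$, where $U$ acts on each block by an independent, uniformly random orthogonal map $U_v$. We reveal $U$ only as the execution requires. Let $V_v$ be the span of the $v$-blocks of all queries started and all gradients delivered so far. Given everything revealed, $U_v$ is uniform among the orthogonal maps with the known restriction to $V_v$. This remains true at each step, because a step only evaluates $U_v$ or $U_v^{-1}$ at a vector determined by the seed and by what is already revealed. Function values are also determined by the revealed data.

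When the $j$-th query has a component orthogonal to $V_v$, the direction of its image is uniform in $(U_vV_v)^\perp$. We generate this direction by projecting block $v$ of a standard Gaussian matrix $Z_j\in\mathbb R^{d\times N}$. Here $Z_1,\dots,Z_Q$ are independent and drawn in advance. After applying $U$, each block of the $j$-th query is thus a linear combination of the same block of earlier queries, of delivered gradients and of $Z_j$.

Let $u'$ be the component of $u$ orthogonal to all the rows of $Z_1,\dots,Z_Q$. Then $u'\ne0$ almost surely, and $\mathbb E\|u'\|^2=1-dQ/N$. Define $\Pi(X):=Xu'/\|u'\|^2\in\mathbb R^d$. This map is linear, acts row by row, and satisfies
$$\Pi(Z_j)=0,\qquad\Pi(X^*)=x^*,\qquad\Pi(\nabla\tilde h_i(X))=\nabla h_i(\Pi(X)).$$
By induction, the images under $\Pi$ of the rotated queries form a zero-respecting execution on the original instance, with the same timing. The image of the rotated output $\hat X$ vanishes on its untouched coordinates. Hence
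$$\|\hat X-X^*\|_F^2\ge\|u'\|^2\,\|\Pi(\hat X)-x^*\|^2\ge\eta\|u'\|^2 .$$
By strong convexity, the expected gap is at least $\frac\eta2(1-dQ/N)$. Some fixed $U$ does at least as well as this average. Let $N\to\infty$. $\square$

### B.2 A chain with several ranges

**Lemma 6.** *Let $\mathcal I$ be a set of factors that share a block. Let $d_i$ be positive integers, and let $\vartheta>0$ satisfy $\sum_{i\in\mathcal I}\kappa_i\sinh^2(\vartheta d_i/2)=1$. On $\ell^2(\mathbb Z)$, with shift operator $\Sigma$, put*
$$H_i:=\frac{\kappa_i}4\big(2I-\Sigma^{d_i}-\Sigma^{-d_i}\big),\qquad x^*_k:=e^{-\vartheta|k|},\qquad l:=\Big(I+\sum_{i\in\mathcal I}H_i\Big)x^* .$$
*Give the linear term $l$ to one factor in $\mathcal I$. Then $0\preceq H_i\preceq\kappa_iI$, the minimizer is $x^*$, and:*

1. *$l_k=0$ whenever $|k|\ge\max_id_i$;*
2. *$h(0)-h(x^*)\le\|x^*\|^2$;*
3. *$\sum_{|k|\ge K}(x^*_k)^2\ge e^{-2\vartheta K}\|x^*\|^2$ for every integer $K\ge0$.*

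*Proof.* The bounds on $H_i$ follow from $\langle x,H_ix\rangle=\frac{\kappa_i}4\|\Sigma^{d_i}x-x\|^2$. The choice of $l$ makes $x^*$ the minimizer.

For $|k|\ge d_i$ we have $(H_ix^*)_k=-\kappa_i\sinh^2(\vartheta d_i/2)\,x^*_k$. This gives the first claim.

Next, $|x^*_{k+1}-x^*_k|=\tanh(\vartheta/2)(x^*_k+x^*_{k+1})$. Thus $\|\Sigma x^*-x^*\|\le\vartheta\|x^*\|$, and so $\|\Sigma^{d_i}x^*-x^*\|\le\vartheta d_i\|x^*\|$. Therefore
$$\sum_i\langle x^*,H_ix^*\rangle\le\sum_i\kappa_i(\vartheta d_i/2)^2\|x^*\|^2\le\|x^*\|^2 .$$
The second claim follows, since $h(0)-h(x^*)=\frac12\langle x^*,(I+\sum_iH_i)x^*\rangle$.

For $K\ge1$, the ratio of the tail to $\|x^*\|^2$ equals $2e^{-2\vartheta K}/(1+e^{-2\vartheta})$. This gives the third claim, which is trivial for $K=0$. $\square$

We will rescale such chains and take finite direct sums of them. This preserves the bounds on $H_i$ and the second claim.

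To apply Lemma 5, restrict each chain to $|k|\le K'$ by fixing the other coordinates at zero. As $K'\to\infty$, the restricted minimum converges to the unrestricted one. By strong convexity, so does the minimizer. The support arguments below hold for every $K'$. It therefore suffices to bound the untouched *fraction* of $\|x^*\|^2$ from below, and the worst-case relative error is at least half of that bound.

### B.3 Proof of Theorem 2

**Span.** Take a block $v$ that attains the maximum in (2). Use one chain with $\mathcal I=\{i:i\sim v\}$, $d_i=c_i$ and $\vartheta=\theta$. An evaluation of factor $i$ takes time $c_i$. Apart from the linear term, it widens the support by at most $c_i$ on each side. By induction, all coordinates touched by time $s$ satisfy $|k|<s+c_{\max}$. The untouched fraction is at least $e^{-2\theta(t+c_{\max})}$.

**Work.** Give each factor a private chain inside one of its blocks, with $d_i=1$ and $\vartheta=\omega(\kappa_i)$. Scale this chain so that its minimizer has squared norm $\pi_i:=c_i/(\omega(\kappa_i)W)$. Then $\sum_i\pi_i=1$.

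If factor $i$ is delivered $N_i$ times, only coordinates $|k|<N_i$ of its chain are touched. Also $\sum_ic_iN_i\le pt$. By Jensen's inequality, the untouched fraction is at least
$$\sum_i\pi_ie^{-2\omega(\kappa_i)N_i}\ge\exp\Big(-\frac2W\sum_ic_iN_i\Big)\ge e^{-2pt/W}.$$

**First pass.** Let $H_i=0$, and let $l_i$ equal $\sqrt{\pi_i}$ on a private coordinate, where $\sum_i\pi_i=1$. Then $h(0)-h(x^*)=\frac12\|x^*\|^2$. The untouched fraction is the total weight of the factors never delivered. With $\pi_i=c_i/c_{\rm sum}$, it is at least $1-pt/c_{\rm sum}$. With all the weight on the most expensive factor, it equals one for $t<c_{\max}$. $\square$

### B.4 Proof of Theorem 6

For each $s=1,\dots,c_{\max}$, take a block $v$ that attains $K_s$. Place in it a chain with $\mathcal I=\{i\sim v:c_i\ge s\}$, all $d_i=1$ and $\vartheta=\omega(K_s)$. Scale its minimizer to squared norm $\pi_s:=1/(\omega(K_s)B)$.

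Let $N_s$ count the barriers that deliver some factor of cost at least $s$. Only these barriers extend the touched part of chain $s$, each by at most one step. The touched coordinates of that chain therefore satisfy $|k|<N_s$.

The time since the previous barrier is at least the largest cost delivered. Hence $\sum_sN_s\le t$. By Jensen's inequality, the untouched fraction is at least
$$\sum_s\pi_se^{-2\omega(K_s)N_s}\ge e^{-2t/B}.$$
Relative error $\epsilon$ thus requires $\frac12e^{-2t/B}\le\epsilon$. $\square$

## C Proof of Corollaries 3 and 4

**Corollary 3.** The upper bound is (5). For $\lambda=\mu$ and $\epsilon\le1/4$, Theorem 2 gives
$$T_p(\epsilon)\ge\max\Big\{\frac1{2\theta}\log\frac1{2\epsilon}-c_{\max},\ \ \frac W{2p}\log\frac1{2\epsilon},\ \ \frac{c_{\rm sum}}{2p},\ \ c_{\max}\Big\}. \tag{9}$$
Averaging the first and last entries gives $T_p(\epsilon)\ge\frac1{4\theta}\log\frac1{2\epsilon}$. Since $\log\frac1{2\epsilon}\ge\frac12\log\frac1\epsilon$, this matches (5).

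Now let $\lambda<\mu$, and suppose that $k_v:=\sum_{i\sim v}\kappa_i\ge2$ for all $v$. Start from an instance with regularizer $\frac12\|x\|^2$ and constants $\kappa_i/2$. Move part of the regularizer into the factors by adding to $h_i$ the term
$$\frac{(1-\kappa_0)\kappa_i}2\sum_{v\in S_i}\frac{\|x_v\|^2}{k_v},$$
where $x_v$ is block $v$ of $x$. This term is known to the algorithm and is $\kappa_i/2$-smooth. The result is an admissible instance with the same objective and an equivalent oracle.

Halving all $\kappa_i$ multiplies $\theta$ and each $\omega(\kappa_i)$ by at most $\sqrt2$, because $\sinh(\sqrt2u)\ge\sqrt2\sinh u$. So (9) holds up to constants.

If all $\kappa_i\ge1$, then (3) shows that $c_{\rm sum}=O(W)$, $c_{\max}=O(1/\theta)$ and $W\theta\asymp p^*\ge1$. The formula for the speedup follows. $\square$

**Corollary 4.** An algorithm with one machine per factor is a special case of an algorithm on $n$ cores. The lower bound therefore follows from Corollary 3.

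For the upper bound, run Algorithm 1 with $m_i:=c_i$ and $G_t:=\sum_i\nabla h_i(q_{i,t})$, omitting line 3. Lemmas 1 to 3 are unchanged. Lemma 4 is trivial, since there is no noise. Thus (4) holds deterministically.

The point $q_{i,t}$ is now constant on each $c_i$-window. Its value on the $k$-th window depends only on ticks up to $(k-2)c_i$. Process tick $s$ at real time $s+c_{\max}$. Machine $i$ evaluates its $k$-th point between real times $(k-2)c_i+c_{\max}$ and $(k-1)c_i+c_{\max}$. These intervals do not overlap, and each answer arrives before it is needed. So $x_t$ is available at time $t+c_{\max}$. $\square$

## D Proof of Theorem 5

The first entry of (9) was proved on quadratics, so the lower limit is at least $1/(2\theta)$. It remains to give an algorithm.

**The method.** Fix $0<\vartheta<\theta$, and put
$$r_i:=e^{-\vartheta c_i},\qquad\gamma_i:=\kappa_i\sinh^2\frac{\vartheta c_i}2=\frac{\kappa_i(1-r_i)^2}{4r_i},\qquad\Gamma:=I-\sum_i\gamma_iP_i .$$
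By (2), $\Gamma\succ0$. For $t\le0$, set $z_t=x_0$, $q_{i,t}=P_ix_0$ and $J_{i,t}=\nabla h_i(x_0)+\gamma_iP_ix_0$. For $t\ge1$, define
$$\begin{aligned}
\frac{J_{i,t}+r_iJ_{i,t-c_i}}{1+r_i}&=\nabla h_i(q_{i,t-c_i})+\gamma_iP_i\,\frac{z_t-r_iz_{t-c_i}}{1-r_i},\\
\Gamma z_t+\sum_iJ_{i,t}&=0,\\
q_{i,t}&=r_iq_{i,t-c_i}+(1-r_i)P_iz_t .
\end{aligned} \tag{10}$$
Substituting the first line into the second gives a positive diagonal system for $z_t$.

After an initial pass of length $c_{\max}$, one evaluation of each factor starts at each tick. Its answer is used $c_i$ ticks later. At most $c_{\rm sum}$ evaluations are in progress at once, so $z_t$ is available at time $t+c_{\max}$.

**Its rate.** Since $x^*+\sum_i\nabla h_i(x^*)=0$, the constant sequences
$$z=x^*,\qquad q_i=P_ix^*,\qquad J_i=\nabla h_i(x^*)+\gamma_iP_ix^*$$
solve (10). The deviations from them satisfy (10) with $\nabla h_i$ replaced by its Hessian $H_i$. For $t\le0$, these deviations are $O(\|x_0-x^*\|)$. Here and below, constants may depend on the chosen rates and on $(c_i,\kappa_i,S_i)_i$. They do not depend on the instance or the dimension.

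Let $Z(\zeta):=\sum_{t\ge1}(z_t-x^*)\zeta^t$. Define $\mathsf Q_i(\zeta)$ and $\mathsf J_i(\zeta)$ in the same way from the deviations of $q_i$ and $J_i$. Put $\zeta_i:=r_i\zeta^{c_i}$. As formal power series,
$$(1-\zeta_i)\mathsf Q_i\equiv(1-r_i)P_iZ,\qquad(1+\zeta_i)\mathsf J_i\equiv(1+r_i)\Big[\frac{\zeta_i}{r_i}H_i\mathsf Q_i+\gamma_i\frac{1-\zeta_i}{1-r_i}P_iZ\Big].$$
The sign $\equiv$ hides a polynomial of degree at most $c_i$ whose coefficients are $O(\|x_0-x^*\|)$.

Eliminate $\mathsf Q_i$ and $\mathsf J_i$ from $\Gamma Z+\sum_i\mathsf J_i=0$, using $4\zeta_i=(1+\zeta_i)^2-(1-\zeta_i)^2$. This gives $M(\zeta)Z(\zeta)=R(\zeta)$, where
$$M(\zeta):=\Gamma+\sum_i\frac{1-r_i^2}{4r_i}\Big[(\kappa_iP_i-H_i)\frac{1-\zeta_i}{1+\zeta_i}+H_i\frac{1+\zeta_i}{1-\zeta_i}\Big].$$
The function $R$ is a sum over $i$ of polynomials divided by $1-\zeta_i^2$. These polynomials have degree at most $2c_i$ and coefficients $O(\|x_0-x^*\|)$.

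In the disc $|\zeta|<e^\vartheta$ we have $|\zeta_i|<1$ for all $i$. Both fractions in the bracket then have positive real part. The matrices $H_i$ and $\kappa_iP_i-H_i$ are positive semidefinite, so the Hermitian part of $M(\zeta)$ is at least $\Gamma$. Hence $M(\zeta)$ is invertible, with $\|M(\zeta)^{-1}\|\le\|\Gamma^{-1}\|$, and $Z=M^{-1}R$ is analytic in the disc.

For any $0<\vartheta'<\vartheta$, Cauchy's estimate on the circle $|\zeta|=e^{\vartheta'}$ gives
$$\|z_t-x^*\|=O\big(e^{-\vartheta't}\,\|x_0-x^*\|\big).$$
The function $h$ is 1-strongly convex and $(1+\sum_i\kappa_i)$-smooth, so the relative error of $z_t$ is $O(e^{-2\vartheta't})$. Therefore
$$\limsup_{\epsilon\to0}\frac{T_p^{\rm quad}(\epsilon)}{\log(1/\epsilon)}\le\frac1{2\vartheta'} .$$
Letting $\vartheta'$ and $\vartheta$ tend to $\theta$ completes the proof. $\square$
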